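# Tight deterministic complexity of strongly monotone inclusions in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inclusion $0\in(A+B)x$ in a real Hilbert space of dimension $d\le\infty$, where $A$ is monotone and $L$-Lipschitz, $B$ is maximal monotone and $\delta$-strongly monotone, and $\kappa=L/\delta\ge1$. For $d\ge2$ and $\varepsilon\le1/4$, the best deterministic method needs
$$\Theta\Big(\min\{d,\kappa\}\,\ln\frac{1+\kappa/d}{\varepsilon}\Big)$$
forward and resolvent evaluations, in the worst case, to reduce a known bound on the distance to the solution by the factor $\varepsilon$. The constants are absolute. For every $d\ge1$, the best asymptotic $R$-linear factor that a deterministic method can guarantee is $\exp(-\Theta(1/\min\{d,\kappa\}))$. The upper bounds come from Tseng's forward-backward-forward step, used as an iteration or as a cutting plane. The lower bounds come from a nonsymmetric analogue of the Moreau envelope. We also determine, up to absolute constants, the deterministic complexity of Hilbert-space contractions with factor at least $1/3$, and of smooth strongly convex minimization with $\kappa$ above an absolute constant, both for $d\ge2$. Only oracle calls are counted.

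**Keywords:** forward-backward-forward method; strongly monotone inclusion; $R$-linear rate; oracle complexity; cutting plane

**Mathematics Subject Classification:** 47H05, 47J25, 65Y20, 90C25, 90C60

## 1. Introduction

Throughout, $H$ is a real Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$. We are given a monotone $L$-Lipschitz operator $A:H\to H$ and a maximal monotone, $\delta$-strongly monotone operator $B:H\to2^H$. The problem is to
$$\text{find }p\in H\text{ such that }0\in(A+B)p. \tag{1.1}$$
It includes strongly monotone variational inequalities, fixed points of contractions and smooth strongly convex minimization. Its condition number is $\kappa=L/\delta$.

The basic splitting scheme for (1.1) is the forward-backward method [1, 2]. Tseng [3] added a second forward evaluation:
$$v_n=(I+\lambda B)^{-1}(u_n-\lambda Au_n),\qquad u_{n+1}=v_n-\lambda(Av_n-Au_n). \tag{1.2}$$
Thong [4] proved that (1.2), together with inertial and relaxed variants, converges $R$-linearly under an adaptive step size rule. For the basic method the factor has the form $1-\Theta(1/\kappa)$, in every Hilbert space. We ask what the best possible factor is in a given space.

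The standard lower bounds of order $\kappa\ln(1/\varepsilon)$ [5, 6, 7], including the recent one for higher-order oracles [8], require the dimension to exceed the number of iterations. An $R$-linear factor is asymptotic, so they say nothing about it when $d<\infty$. The restriction matters. An affine operator is identified by $d+1$ evaluations. More generally, Jiang and Mokhtari [9] solve strongly monotone equations with Lipschitz Jacobian superlinearly, using operator values only.

In finite dimension one can also use cutting planes. For contractions, Huang, Khachiyan and Sikorski [10] obtained a bound of order $d\ln(\kappa/\varepsilon)$. See [11] for this line of work and [12] for an ellipsoid method based on resolvents. The closest lower bound we know that is valid at all accuracies is due to Nemirovski and Yudin [13, Chapter 7]. It concerns smooth strongly convex minimization and has order $(m/\ln m)\ln(1/\varepsilon)$, where $m=\min\{d,\sqrt\kappa\}$. Applied to (1.1), it loses both a square root and a logarithm.

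Our purpose is to close these gaps for deterministic methods. We write $\asymp$ for equality up to absolute constant factors, and take $\varepsilon\le1/4$.

- For $d\ge2$ and $\kappa\ge1$, the complexity of (1.1) is $\asymp\min\{d,\kappa\}\ln\frac{1+\kappa/d}{\varepsilon}$ (Theorem 3.8). The same formula holds for $q$-contractions with $q\ge1/3$ and $\kappa=2q/(1-q)$ (Corollary 3.10).
- For $\kappa\ge1$, every method has a single instance on which its $R$-linear factor is at least $\exp(-3000/\min\{d,\kappa\})$, and this order is attained (Theorem 3.9). Hence the order of the rate in [4] is optimal exactly when $d$ is at least of order $\kappa$.
- For minimization with function values and gradients, $d\ge2$ and $\kappa\ge13440$, the complexity is $\asymp\min\{d,\sqrt\kappa\}\ln\frac{1+\kappa/d^2}{\varepsilon}$. There is a corresponding result without strong convexity (Theorem 3.13).

The lower bounds start from the nested-cube adversary of nonsmooth convex optimization [13]. Smoothing such an adversary is the approach of Guzmán and Nemirovski [14]. Ordinary smoothing exposes pieces that are almost active, and hiding them costs a factor $d$ in the condition number. Our main new tool is an *ordered smoothing* (Lemma 3.3). It produces a cocoercive operator, in general not a gradient, whose value does not depend on any piece listed after an active one.

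The upper bounds use the center-of-gravity method [15] and a volume estimate of the type introduced by Gluskin [16]. The separation property of steps such as (1.2) is classical [17]. Loginov et al. [18] use deep cuts, including extragradient cuts, for problems with mismatched geometry. Bubeck and Lee [19] combine acceleration with localization.

Section 2 collects the tools. Section 3 contains the methods, the hard instances and the theorems. Section 4 records what remains open.

## 2. Preliminaries

We write $\mathbb B(R)$ for the closed ball of radius $R$ about $0$, and we set $t/\infty=0$. An operator $B$ is *$\delta$-strongly monotone* if $\langle u-v,x-y\rangle\ge\delta\|x-y\|^2$ whenever $u\in Bx$ and $v\in By$. It is *monotone* if this holds with $\delta=0$. A single-valued operator $A$ is *$\eta$-cocoercive* if
$$\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2 .$$
Equivalently, $I-2\eta A$ is nonexpansive. Such an operator is monotone and $1/\eta$-Lipschitz.

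**Definition 2.1.** A *method* is a deterministic rule that makes a sequence of calls and returns approximate solutions. A call returns either $Ax$ or $(I+\lambda B)^{-1}x$. The choice of call, the point $x$, the number $\lambda>0$ and the outputs may depend arbitrarily on the earlier answers and on the parameters of the problem class. With a *local oracle*, a forward call returns the germ of $A$ at $x$, and hence any derivative or generalized Jacobian there.

**Lemma 2.2** (Kirszbraun–Valentine [20]). *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$. Consequently, the same is true of $\eta$-cocoercive maps.*

**Lemma 2.3** (Grünbaum's inequality, see [21]). *For a log-concave probability density on a Euclidean space, a half-space whose boundary contains the mean has probability at most $1-1/e$.*

**Lemma 2.4** ([22], [23, Theorem 4.4]). *Let $f$ be convex with $L$-Lipschitz gradient and a minimizer $p$. From a point $x_0$, the accelerated gradient method finds, with $k\ge1$ gradient evaluations, a point $x$ such that $f(x)-f(p)\le2L\|x_0-p\|^2/(k+1)^2$.*

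**Lemma 2.5.** *Let $d<\infty$, $R,\omega>0$ and $g_0,\dots,g_{n-1}\in H$. Put*
$$S=\{h\in\mathbb B(R):|\langle g_k,h\rangle|\le\omega\|g_k\|\text{ for all }k<n\}.$$
*Then*
$$\frac{\operatorname{vol}S}{\operatorname{vol}\mathbb B(2R)}\ge0.99^n\Big(\frac1{20}\min\Big\{1,\frac{\omega\sqrt d}{R}\Big\}\Big)^d.$$

*Proof.* Let $s=\frac13\min\{\omega,R/\sqrt d\}$, and let $\gamma$ be the centered Gaussian measure with covariance $s^2I$. Markov's inequality gives $\gamma(\mathbb B(R))\ge1/2$. Each slab has measure at least $0.99$.

The Khatri–Šidák inequality [24, 25] states that $\gamma(C\cap W)\ge\gamma(C)\gamma(W)$ for a symmetric convex set $C$ and a symmetric slab $W$. Applying it $n$ times and bounding the density, we get
$$\operatorname{vol}S\ge(2\pi s^2)^{d/2}\gamma(S)\ge\tfrac12\,0.99^n(2\pi s^2)^{d/2}.$$
It remains to use $\operatorname{vol}\mathbb B(2R)\le(2\pi e/d)^{d/2}(2R)^d$, $\frac12\ge2^{-d}$ and $12\sqrt e<20$. □

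## 3. Main results

We work under the following conditions.

**Condition 3.1.** The operator $A:H\to H$ is monotone and $L$-Lipschitz.

**Condition 3.2.** The operator $B$ is maximal monotone and $\delta$-strongly monotone, and $\kappa=L/\delta\ge1$.

**Condition 3.3.** The unique solution $p$ of (1.1) satisfies $\|p\|\le R$.

Methods may know $L$, $\delta$ and $R$. Let $\mathcal N(d,\kappa,\varepsilon)$ be the least $N$ for which some method returns, on every such instance and after at most $N$ calls, a point $\hat x$ with $\|\hat x-p\|\le\varepsilon R$. Rescaling the operators and the variable shows that this number depends on $L,\delta,R$ only through $\kappa$.

### 3.1. Tseng's step as a cutting plane

**Lemma 3.1.** *Assume Conditions 3.1 and 3.2. For $u\in H$ and $\lambda=1/(2L)$, set*
$$v=(I+\lambda B)^{-1}(u-\lambda Au),\qquad g(u)=u-v-\lambda(Au-Av).$$
*Then $x=p$ satisfies*
$$\langle g(u),u-x\rangle\ge\frac12\|g(u)\|^2+\frac1{5\kappa}\|u-x\|^2. \tag{3.1}$$
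*In particular, (1.2) with this step size satisfies $\|u_n-p\|\le e^{-n/(5\kappa)}\|u_0-p\|$.*

*Proof.* Write $g=g(u)$. Since $g\in\lambda(A+B)v$, we have $\langle g,v-p\rangle\ge\|v-p\|^2/(2\kappa)$. Squaring $\|g-(u-v)\|\le\frac12\|u-v\|$ gives
$$\langle g,u-v\rangle\ge\tfrac12\|g\|^2+\tfrac38\|u-v\|^2 .$$
By the triangle and Cauchy–Schwarz inequalities,
$$\tfrac38\|u-v\|^2+\frac{\|v-p\|^2}{2\kappa}\ge\frac{\|u-p\|^2}{8/3+2\kappa}\ge\frac{\|u-p\|^2}{5\kappa}.$$
Together these prove (3.1). The next iterate of (1.2) is $u-g$, and (3.1) says that $\|u-g-p\|^2\le(1-\frac2{5\kappa})\|u-p\|^2$. □

When $d<\kappa$, it is better to use $g(u)$ as the normal of a cut.

**Algorithm 3.1.**

**Initialization:** Let $d<\infty$, $C_0=\mathbb B(2R)$, $Z_0=\mathbb B(R)$ and $n=0$.

**Step 1.** Let $u_n$ be the centroid of $C_n$ and compute $g_n=g(u_n)$. If $g_n=0$, then $u_n=p$ by (3.1); stop.

**Step 2.** Put
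$$C_{n+1}=\{x\in C_n:\langle g_n,x-u_n\rangle\le0\},\qquad Z_{n+1}=\{x\in Z_n:(3.1)\text{ holds with }u=u_n\}.$$
Return the point $z_{n+1}$ of least norm in $Z_{n+1}$. Increase $n$ and repeat from **Step 1**.

An iteration uses three calls. Each set $Z_n$ is closed and convex and contains $p$.

**Theorem 3.2.** *Under Conditions 3.1–3.3, the outputs of Algorithm 3.1 satisfy*
$$\|z_n-p\|\le64\sqrt{\kappa/d}\;e^{-2n/(5d)}R\qquad(n\ge8d).$$

*Proof.* Suppose that $\rho=\|z_n-p\|>0$, and let $y=(z_n+p)/2$. Average (3.1) over $x=z_n$ and $x=p$. For $k<n$ this gives
$$\langle g_k,u_k-y\rangle\ge\frac12\|g_k\|^2+\frac{\rho^2}{20\kappa}\ge\omega\|g_k\|,\qquad\omega:=\frac{\rho}{\sqrt{10\kappa}}.$$
Hence $y+S\subset C_n$, with $S$ as in Lemma 2.5. By Lemma 2.3, $\operatorname{vol}C_n\le(1-1/e)^n\operatorname{vol}C_0$. Since $(1-1/e)/0.99<e^{-2/5}$, we obtain
$$\min\{1,\omega\sqrt d/R\}\le20e^{-2n/(5d)}.$$
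For $n\ge8d$ the right side is less than $1$, so it bounds $\omega\sqrt d/R$. Finally, $20\sqrt{10}<64$. □

### 3.2. Ordered smoothing

Consider a finite ordered list of quadratics with a common Hessian,
$$f_i(x)=\frac\delta2\|x\|^2+\langle y_i,x\rangle+\beta_i,\qquad i=1,\dots,k.$$
Fix $\eta>0$ and a matrix $P$ such that
$$P_{ij}+P_{ji}=\eta\|y_i-y_j\|^2\quad\text{for all }i,j. \tag{3.2}$$
A probability vector $\pi$ is an *equilibrium at $x$* if it is supported on the maximizers of the payoff
$$i\longmapsto f_i(x)+(P\pi)_i .$$
This is a variational inequality on a simplex, so an equilibrium exists by Brouwer's theorem. Define
$$Ax=\sum_i\pi_iy_i. \tag{3.3}$$
The *ordered smoothing* of the list is the operator (3.3) for the choice
$$P_{ij}=\begin{cases}\eta\|y_i-y_j\|^2,&i<j,\\0,&i\ge j.\end{cases}$$

**Lemma 3.3.**

(a) *For any $P$ satisfying (3.2), the value (3.3) does not depend on the equilibrium, and $A$ is $\eta$-cocoercive.*

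(b) *Suppose that $f_i(x)\le\max_{j\le n}f_j(x)$ for all $i>n$. Then the ordered smoothings of $(f_1,\dots,f_n)$ and $(f_1,\dots,f_k)$ agree at $x$.*

(c) *Suppose that $P$ satisfies (3.2) and has nonnegative entries, that $f_k=\frac\delta2\|\cdot-p\|^2$, and that*
$$f_i(p)+\eta\|\nabla f_i(p)\|^2\le0\qquad(i<k).$$
*Then $Ap+\delta p=0$.*

*Proof.* (a) Let $\pi,\pi'$ be equilibria at $x,x'$, and put $\alpha=\pi-\pi'$. Then
$$\sum_i\alpha_i\big(f_i(x)+(P\pi)_i\big)\ge0\ge\sum_i\alpha_i\big(f_i(x')+(P\pi')_i\big).$$
Subtracting, and using $\sum_i\alpha_i=0$, we find
$$\Big\langle\sum_i\alpha_iy_i,\,x-x'\Big\rangle\ge-\alpha^\top P\alpha=-\frac\eta2\sum_{i,j}\alpha_i\alpha_j\|y_i-y_j\|^2=\eta\Big\|\sum_i\alpha_iy_i\Big\|^2 .$$
This is cocoercivity. The case $x=x'$ shows that $Ax$ is well defined.

(b) Take an equilibrium $\pi$ at $x$ for the short list and extend it by zeros. An index $i>n$ has payoff exactly $f_i(x)$. An index $j\le n$ keeps its payoff, which is at least $f_j(x)$. So the extended vector is still an equilibrium.

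(c) Here $y_k=-\delta p$, and hence $y_i-y_k=\nabla f_i(p)$. At $p$, the payoff of $i<k$ against the unit mass on $k$ is $f_i(p)+P_{ik}\le0=f_k(p)$. This unit mass is therefore an equilibrium, and $Ap=y_k$. □

Part (b) requires no gap between the earlier and the later functions, however large $\eta$ is. We can therefore keep $\eta$ independent of the dimension.

### 3.3. A resisting oracle

The adversary below fixes one coordinate of a new center for each query. After $m$ queries it reduces its scale by the factor $8$ and uses the same coordinates again.

**Algorithm 3.2.**

**Initialization:** Choose an integer $1\le m\le d$, a number $0<\delta\le1/(32m)$, and a number of rounds $K\in\{1,2,\dots,\infty\}$. Fix orthonormal vectors $e_1,\dots,e_m$ and write
$$[x]_i=\langle x,e_i\rangle,\qquad|x|=\max_{i\le m}|[x]_i| .$$
Fix a vector $b$ orthogonal to all $e_i$ with $\delta\|b\|^2\le64^{-K}$. In particular, $b=0$ if $K=\infty$. Put $a_\ell=8^{-\ell}$ and $c_0=0$. All centers $c_\ell$ will lie in the span of the $e_i$.

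Query number $n=\ell m+j$, where $0\le\ell<K$ and $0\le j<m$, belongs to round $\ell$. It is handled as follows.

**Step 1.** Receive $x_n$. Among the indices not yet used in this round, choose $i_n$ to maximize $|[x_n-c_\ell]_i|$. Set $[c_{\ell+1}]_{i_n}=[c_\ell]_{i_n}\pm a_\ell$, with the sign chosen so that
$$|[x_n-c_{\ell+1}]_{i_n}|=|[x_n-c_\ell]_{i_n}|+a_\ell .$$

**Step 2.** Put $s_n=a_\ell(1-\frac j{2m})$. Append to the list the four functions
$$x\longmapsto s_n\Big(\sigma[x-c_{\ell+1}]_{i_n}-\frac{a_\ell}2\Big)+\frac\delta2\|x-c_\ell-\tau b\|^2,\qquad\sigma,\tau\in\{-1,1\}.$$

**Step 3.** Let $A_n$ be the ordered smoothing of the current list with $\eta=1/11$. Answer with the germ of $A_n$ at $x_n$.

Each answer depends only on the queries already received. Let $c=c_K$, or $c=\lim c_\ell$ if $K=\infty$. Let $p$ be either of the points $c\pm b$, and define
$$f_*(x)=\frac\delta2\|x-p\|^2,\qquad Q(x)=\max_{\tau=\pm1}\frac\delta2\|x-c-\tau b\|^2,\qquad r(x)=|x-c| .$$
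Note that $f_*\le Q$. The next lemma uses only Steps 1 and 2, so it holds for any sequence of queries.

**Lemma 3.4.**

(a) *Every function $f$ appended in round $\ell$ satisfies*
$$f(x)\le Q(x)+\tfrac{29}{28}a_\ell r(x)-\tfrac17a_\ell^2\qquad(x\in H) \tag{3.4}$$
*and*
$$\|\nabla f(p)\|\le1.1a_\ell,\qquad f(p)+\tfrac1{11}\|\nabla f(p)\|^2\le0. \tag{3.5}$$

(b) *Let query $n$ belong to round $\ell$. Then $r(x_n)\ge\frac67a_\ell$. Moreover, some function $\hat f$, appended in round $\ell$ no later than query $n$, satisfies*
$$\hat f(x_n)\ge f(x_n)+\frac{a_\ell\,r(x_n)}{20m} \tag{3.6}$$
*for $f=Q$ and for every $f$ appended after query $n$.*

*Proof.* Write $a=a_\ell$ and $r=r(x)$. Summing a geometric series gives
$$|c-c_{\ell+1}|\le a/7,\qquad|c-c_\ell|\le8a/7 .$$
Define
$$E_\ell(x)=\frac\delta2\big(\|x-c_\ell\|^2-\|x-c\|^2\big)=\delta\langle c-c_\ell,x-c\rangle+\frac\delta2\|c-c_\ell\|^2 .$$
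Since $\delta m\le1/32$,
$$-\frac{ar}{28}\le E_\ell(x)\le\frac{ar}{28}+\frac{a^2}{49}. \tag{3.7}$$
The vector $b$ is orthogonal to all the centers. Therefore the maximum of the four functions appended at a query $k$ of round $\ell$ is
$$F_k(x)=Q(x)+E_\ell(x)+s_k\big(|[x-c_{\ell+1}]_{i_k}|-a/2\big). \tag{3.8}$$

(a) We have $a/2\le s_k\le a$. So the last term of (3.8) is at most $s_k(r-\frac5{14}a)\le ar-\frac5{28}a^2$. Together with (3.7) and $\frac5{28}-\frac1{49}>\frac17$, this proves (3.4).

Next, $\delta\|b\|^2\le a^2/64$ and $\delta\le1/32$ give
$$\|\nabla f(p)\|\le a+\delta\|c-c_\ell\|+2\delta\|b\|\le a\Big(1+\frac1{28}+\frac1{4\sqrt{32}}\Big)\le1.1a .$$
Also $r(p)=0$ and $Q(p)=2\delta\|b\|^2\le a^2/32$. Thus (3.4) gives $f(p)\le-\frac{25}{224}a^2$. Since $\frac{25}{224}>0.11=\frac{1.1^2}{11}$, we obtain (3.5).

(b) Let $x=x_n$ and $t=|x-c_{\ell+1}|$. If the index $i$ is used later in the round, Step 1 gives
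$$|[x-c_{\ell+1}]_i|\le|[x-c_\ell]_i|+a\le|[x-c_{\ell+1}]_{i_n}| .$$
So $t$ is attained at an index $i_{n'}$, where $n'\le n$ belongs to the same round. Step 1 also gives $t\ge a$. Since $|r-t|\le a/7$, it follows that
$$r\ge\tfrac67a,\qquad t-a/2\ge t/2\ge\tfrac7{16}r .$$
Choose $\hat f$ among the four functions of query $n'$ so that $\hat f(x)=F_{n'}(x)$.

If $k>n$ is in the same round, then (3.8) yields
$$\hat f(x)-F_k(x)\ge(s_{n'}-s_k)(t-a/2)\ge\frac{7ar}{32m}.$$
Furthermore, (3.7) and (3.8) yield
$$\hat f(x)\ge Q(x)-\frac{ar}{28}+\frac{7ar}{32}=Q(x)+\frac{41}{224}ar .$$
By (3.4), each function from a later round is at most $Q(x)+\frac{29}{224}ar$ at $x$. Since $\frac{12}{224}>\frac1{20}$, (3.6) holds in all cases. □

**Proposition 3.5.** *Let $m\ge1$ be an integer, $0<\delta\le1/(32m)$ and $B=\delta I$. Fix a method, possibly with a local oracle.*

(a) *Suppose that $m\le d-1$ and that the method returns $\hat x$ after at most $Km$ forward calls, where $K\ge1$ is an integer. Then there is a $\frac1{11}$-cocoercive operator $A$ whose solution satisfies*
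$$\|p\|\le2\sqrt m,\qquad\|\hat x-p\|\ge\min\{\sqrt m,\;8^{-K}\delta^{-1/2}\}. \tag{3.9}$$

(b) *Suppose that $m\le d$ and that the method makes forward calls at $x_0,x_1,\dots$. Then there is a $\frac1{11}$-cocoercive operator $A$ with $\|p\|\le2\sqrt m$ and*
$$\|x_n-p\|\ge\tfrac67\,8^{-n/m}\qquad\text{for all }n .$$

*Proof.* The resolvents of $\delta I$ carry no information about $A$. We answer the forward calls by Algorithm 3.2.

Let $A^{(N)}$ be the ordered smoothing of the list built during the first $N$ queries, followed by $f_*$. By (3.5) and Lemma 3.3(c), $A^{(N)}p=-\delta p$.

Again by (3.5), the difference of any two functions in the list is $2.2$-Lipschitz. Hence (3.6) gives a neighborhood $U_n$ of $x_n$ on which $\hat f$ dominates $f_*$ and all functions appended after query $n$. By Lemma 3.3(b),
$$A^{(N)}=A_n\ \text{ on }U_n\qquad(n<N). \tag{3.10}$$

(a) Choose $b$ with norm equal to the minimum in (3.9). Add dummy queries so that there are exactly $Km$. By (3.10), the operator $A^{(Km)}$ reproduces all the answers, for either choice $p=c\pm b$. The method returns the same $\hat x$ in both cases, and one of the two points is at distance at least $\|b\|$ from it. Finally, $\|p\|^2\le\frac{64}{49}m+m\le4m$.

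(b) Take $K=\infty$, so that $p=c$. Define $A=A_n$ on $U_n$ and $Ap=-\delta p$. By (3.10), any finitely many of these prescriptions are satisfied by a single $A^{(N)}$. They therefore define a $\frac1{11}$-cocoercive map, which extends to $H$ by Lemma 2.2. The extension reproduces all the answers. Lemma 3.4(b) gives $\|x_n-p\|\ge r(x_n)\ge\frac678^{-n/m}$. □

A simpler construction covers bounded condition numbers.

**Lemma 3.6.** *Let $B=I$. For any method, possibly with a local oracle, there is a $1$-cocoercive operator $A$ such that $\|p\|\le1/6$ and the forward queries $x_0,x_1,\dots$ satisfy $\|x_n-p\|\ge8^{-n}/9$.*

*Proof.* We construct $T:\mathbb R\to\mathbb R$ with all difference quotients in $[1,2]$, and put $Ax=(T([x]_1)-[x]_1)e_1$. This operator is $1$-cocoercive.

Before query $n$, the function $T$ is fixed outside an interval $(c-h,c+h)$, with $h=8^{-n}$ and $T(c\pm h)=\pm\frac32h$. Initially $c=0$ and $T(t)=\frac32t$ for $|t|\ge1$.

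On receiving $x_n$, move the center by $h/7$ away from $[x_n]_1$ and replace $h$ by $h/8$. Define $T$ affinely on the two intervals that have been uncovered. Their lengths are $\frac{57}{56}h$ and $\frac{41}{56}h$, and $T$ increases by $\frac{21}{16}h$ on each. So both slopes lie in $[1,2]$. Now $T$ is fixed near $[x_n]_1$, and the query can be answered.

Set $T=0$ at the limit of the centers. At every stage this limit is within $h/6$ of the center. Its distance from $[x_n]_1$ is therefore at least $h/7-h/48\ge h/9$. □

**Remark 3.7.** The operators in Proposition 3.5 have $L=11$ for every $m$. A condition number of $352m$ thus forces $m$ new queries at each of infinitely many scales, using only $m$ dimensions.

### 3.4. Optimal complexity and optimal $R$-linear factor

**Theorem 3.8.** *For $2\le d\le\infty$, $\kappa\ge1$ and $0<\varepsilon\le1/4$,*
$$\mathcal N(d,\kappa,\varepsilon)\asymp\min\{d,\kappa\}\,\ln\frac{1+\kappa/d}{\varepsilon}. \tag{3.11}$$
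*For $d=1$ the order is $\ln(1/\varepsilon)$. The lower bounds hold even with a local oracle, with $B=\delta I$, and with $A$ restricted to be $1/L$-cocoercive.*

*Proof.* For the upper bound, use (1.2) from $u_0=0$ if $\kappa\le d$, and Algorithm 3.1 otherwise. Lemma 3.1 and Theorem 3.2 give the order (3.11). When $d=1$, the sign of $g(u)$ is that of $u-p$ by (3.1), so bisection needs $O(\ln(1/\varepsilon))$ calls.

For the lower bound, suppose that $N$ calls suffice. Apply Lemma 3.6 with $R=1/6$, treating the output as one more query. It gives $\varepsilon\ge\frac238^{-N}$. This settles the cases $d=1$ and $\kappa<352$.

In the remaining cases, normalize $L=11$ and $\delta=11/\kappa$, and put
$$m=\min\{d-1,\lfloor\kappa/352\rfloor\}\ge\frac{\min\{d,\kappa\}}{704},\qquad R=2\sqrt m .$$
Then $\delta m\le1/32$. Apply Proposition 3.5(a) with $K=\max\{1,\lceil N/m\rceil\}$. Since $\varepsilon R<\sqrt m$, (3.9) implies
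$$8^K\ge X:=\frac1{2\varepsilon\sqrt{\delta m}}\ge2\sqrt{32}>8 .$$
Thus $K\ge2$, and
$$N>(K-1)m\ge\frac m2\log_8X. \tag{3.12}$$
Finally,
$$X^2\ge\varepsilon^{-2}\max\Big\{8,\frac{\kappa}{44d}\Big\}\ge\varepsilon^{-2}(1+\kappa/d)^{1/3}.$$
Substituting this in (3.12) completes the proof. □

The next theorem concerns the whole infinite sequence of outputs on one fixed instance.

**Theorem 3.9.** *Let $1\le d\le\infty$ and $\kappa\ge1$. Write $\hat x_n$ for the output of a method after $n$ calls.*

(a) *There is a method that, on every instance satisfying Conditions 3.1–3.3, has*
$$\limsup_{n\to\infty}\|\hat x_n-p\|^{1/n}\le\exp\Big(-\frac1{15\min\{d,\kappa\}}\Big).$$

(b) *For every method, even with a local oracle, there is such an instance with*
$$\liminf_{n\to\infty}\|\hat x_n-p\|^{1/n}\ge\exp\Big(-\frac{3000}{\min\{d,\kappa\}}\Big).$$

*Proof.* Part (a) follows from Lemma 3.1 and Theorem 3.2, since each iteration uses three calls.

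For (b), insert every output as an additional forward query. Then $\hat x_n$ is a query of index at most $2n$. If $\kappa\ge352$, apply Proposition 3.5(b) with $\delta=11/\kappa$ and $m=\min\{d,\lfloor\kappa/352\rfloor\}$. The lower limit is at least $8^{-2/m}$, and $2\cdot704\ln8<3000$. If $\kappa<352$, Lemma 3.6 gives the lower bound $8^{-2}$, which suffices. □

**Corollary 3.10.** *Let $d\ge2$, $1/3\le q<1$ and $0<\varepsilon\le1/4$. Consider $q$-contractions $T:H\to H$ with fixed point in $\mathbb B(R)$. The least number of evaluations of $T$ with which a deterministic method can always locate the fixed point within $\varepsilon R$ has the order (3.11), with $\kappa=2q/(1-q)$.*

*Proof.* The operator $A=qI-T$ is monotone and $2q$-Lipschitz. With $B=(1-q)I$, the solution of (1.1) is the fixed point of $T$. This gives the upper bound.

Conversely, let $A$ be $1/L$-cocoercive and $\delta=L/\kappa$. Then $T=q(I-\frac2LA)$ is a $q$-contraction, and its fixed point solves $Ap+\delta p=0$. An evaluation of $T$ is equivalent to one of $A$, so the lower bound of Theorem 3.8 applies. □

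### 3.5. The gradient case

In this subsection the problem is to minimize a differentiable convex function $f$ on $H$, and a call returns $f(x)$ and $\nabla f(x)$. For the lower bound, we use the same adversary with a symmetric matrix $P$.

**Proposition 3.11.** *Let $1\le m\le d-1$ and $K\ge1$ be integers, and let $0<\delta\le1/(32m)$. Suppose that a deterministic method returns $\hat x$ after at most $Km$ calls. Then there is a convex function $h$ with $420m$-Lipschitz gradient such that the minimizer $p$ of $f=h+\frac\delta2\|\cdot\|^2$ satisfies (3.9).*

*Proof.* Put $\eta=1/(420m)$ and $P_{ij}=\frac\eta2\|y_i-y_j\|^2$. To a list we associate the function
$$f(x)=\max_\pi\Big\{\sum_i\pi_if_i(x)+\tfrac12\pi^\top P\pi\Big\}, \tag{3.13}$$
where $\pi$ ranges over probability vectors. The expression in braces is concave on the simplex, and its maximizers are exactly the equilibria. The function $h=f-\frac\delta2\|\cdot\|^2$ is convex, and (3.3) is a continuous selection of its subdifferential. Hence $\nabla h=A$, which is $1/\eta$-Lipschitz.

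Run Algorithm 3.2 with $b$ as in Proposition 3.5(a), but answer each query with the value and gradient of (3.13) for the current list. At the end, append $f_*$. By (3.5) and Lemma 3.3(c), $p$ minimizes the final function.

It remains to show that an equilibrium $\pi$ used at query $n$, extended by zeros, is an equilibrium at $x_n$ for the final list. The value and the gradient at $x_n$ are then unchanged, and the proof ends as in Proposition 3.5(a).

Let query $n$ belong to round $\ell$, and write $a=a_\ell$ and $r=r(x_n)$. Let $\alpha_i$ be the scale of the round in which $f_i$ was appended. Put $w_i=\nabla f_i(p)$ and $\bar w=\sum_i\pi_iw_i$. Since $w_i-w_j=y_i-y_j$,
$$\tfrac12\pi^\top P\pi=\frac\eta2\sum_i\pi_i\|w_i-\bar w\|^2\le\frac{1.21\eta}2\sum_i\pi_i\alpha_i^2. \tag{3.14}$$
By (3.6), the current value of (3.13) at $x_n$ is at least $Q(x_n)$. Comparing this with (3.4) and (3.14), we obtain
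$$0.14\sum_i\pi_i\alpha_i^2\le\tfrac{29}{28}\,r\sum_i\pi_i\alpha_i .$$
Jensen's inequality gives $\sum_i\pi_i\alpha_i\le8r$, and so $\|\bar w\|\le9r$.

Let $j$ be the index of $\hat f$, and let $i$ be the index of any function appended after query $n$, including $f_*$. Both $\|w_i\|$ and $\|w_j\|$ are at most $1.1a$, and $a\le\frac76r$. Therefore
$$\begin{aligned}(P\pi)_i-(P\pi)_j&=\frac\eta2\big(\|w_i\|^2-\|w_j\|^2-2\langle w_i-w_j,\bar w\rangle\big)\\&\le\frac\eta2\big(1.21a^2+39.6ar\big)\le21\eta ar=\frac{ar}{20m}.\end{aligned}$$
By (3.6), the payoff of $i$ does not exceed that of $j$, as required. □

For the upper bound we localize a minimizer and the current objective gap together. Each query is made at a convex combination of the best point and the centroid. It yields either a definite decrease or a cut whose guaranteed depth gains a factor of order $\sqrt d$.

**Algorithm 3.3.**

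**Initialization:** Let $d<\infty$. Let $f$ be convex with $L$-Lipschitz gradient and a minimizer $p\in\mathbb B(R)$. Using Lemma 2.4, find with $d$ calls a point $x_0$ such that
$$f(x_0)-f(p)\le U:=2LR^2/d^2 .$$
Put $\varphi_0=f(x_0)$, $C_0=\mathbb B(2R)\times(0,2U]$ and $n=0$. Let $\nu$ be the measure $t^d\,du\,dt$ on $H\times(0,\infty)$.

**Step 1.** If $\nu(C_n)=0$, stop and keep $x_n$ as all later outputs. Otherwise let $(z,\tau)$ be the $\nu$-centroid of $C_n$, and compute
$$y=\Big(1-\frac1d\Big)x_n+\frac zd,\qquad g_n=\nabla f(y),\qquad D=\varphi_n-f(y)+\frac{\|g_n\|^2}{2L}.$$

**Step 2.** If $D\ge\tau/(4d)$, make a *descent step*:
$$x_{n+1}=y-\frac{g_n}L,\qquad\varphi_{n+1}=\varphi_n-D,\qquad C_{n+1}=\{(u,t):t>0,\ (u,t+D)\in C_n\}.$$
Otherwise make a *cut*: keep $x_{n+1}=x_n$ and $\varphi_{n+1}=\varphi_n$, and put
$$C_{n+1}=\{(u,t)\in C_n:\langle g_n,z-u\rangle\ge(t-\tau)/4\}.$$
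Increase $n$ and repeat from **Step 1**.

**Theorem 3.12.** *Algorithm 3.3 finds $x_n$ with at most $n+d+1$ calls, and*
$$f(x_n)-f(p)\le\frac{11LR^2}{d^2}\,e^{-n/(62d)} .$$

*Proof.* The descent lemma gives $\varphi_k\ge f(x_k)$ for every $k$. So the numbers $\Delta_k=\varphi_k-f(p)$ are nonnegative, nonincreasing and at most $U$. Each set $C_k$ is convex.

We first bound $\nu(C_n)$ from above. A cut multiplies the measure by at most $1-1/e$, by Lemma 2.3. For a descent step,
$$\nu(C_{k+1})=\int_{C_k}(1-D/t)_+^d\,d\nu\le\int_{C_k}e^{-\tau/(4t)}\,d\nu\le\frac{1+e^{-1/8}}2\,\nu(C_k),$$
because at least half of the measure lies in $\{t\le2\tau\}$. Thus
$$\nu(C_n)\le0.942^n\,\nu(C_0). \tag{3.15}$$

Suppose that $n$ iterations have been made and that $\Delta_n>0$. Let $S$ be the set in Lemma 2.5 with $\omega=\sqrt{d\Delta_n/L}$. We claim that
$$(p+S)\times(\Delta_k,\Delta_k+\Delta_n]\subset C_k\qquad(0\le k\le n). \tag{3.16}$$
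This is true for $k=0$, and a descent step preserves it.

Consider a cut at iteration $k$. Convexity gives
$$\varphi_k\ge f(y)+\langle g_k,x_k-y\rangle,\qquad f(p)\ge f(y)+\langle g_k,p-y\rangle .$$
Add these with weights $d-1$ and $1$, and use $dD<\tau/4$. The result is
$$\langle g_k,z-p\rangle\ge\frac{d\|g_k\|^2}{2L}+\Delta_k-dD\ge\omega\|g_k\|+\frac{\Delta_k}2-\frac\tau4 .$$
For $u\in p+S$ and $t\le\Delta_k+\Delta_n\le2\Delta_k$, it follows that $\langle g_k,z-u\rangle\ge(t-\tau)/4$. This proves (3.16). In particular, the algorithm can stop only at a minimizer.

Put $\zeta=\Delta_n/(2U)\le1/2$, so that $\omega\sqrt d/R=2\sqrt\zeta$. From (3.16) and Lemma 2.5,
$$\frac{\nu(C_n)}{\nu(C_0)}\ge0.99^n\Big(\frac\zeta{20}\Big)^d\zeta^{d+1}\ge0.99^n\Big(\frac{\zeta^3}{20}\Big)^d .$$
Since $0.942/0.99<e^{-3/62}$, comparison with (3.15) gives $\zeta\le20^{1/3}e^{-n/(62d)}$. Finally, $\Delta_n=4\zeta LR^2/d^2$ and $4\cdot20^{1/3}<11$. □

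**Theorem 3.13.** *Let $2\le d\le\infty$. Consider deterministic methods that use function values and gradients, and functions with a minimizer $p\in\mathbb B(R)$.*

(a) *Let $f=h+\frac\delta2\|\cdot\|^2$, where $h$ ranges over convex functions with $L$-Lipschitz gradient. Let $\kappa=L/\delta\ge13440$ and $0<\varepsilon\le1/4$. The least number of calls that guarantees $\|\hat x-p\|\le\varepsilon R$ is*
$$\asymp\min\{d,\sqrt\kappa\}\,\ln\frac{1+\kappa/d^2}{\varepsilon}.$$

(b) *Let $f$ range over convex functions with $L$-Lipschitz gradient. The least worst-case value $\mathcal E_N$ of $f(\hat x)-f(p)$ after $N\ge1$ calls satisfies*
$$4\cdot10^{-6}\,\frac{LR^2e^{-9N/d}}{\min\{N,d\}^2}\le\mathcal E_N\le12\,\frac{LR^2e^{-N/(62d)}}{\min\{N,d\}^2}.$$

*Proof.* (a) The gradient of $f$ is $2L$-Lipschitz, and $f(x)-f(p)\ge\frac\delta2\|x-p\|^2$. By Lemma 2.4, $\lceil6\sqrt\kappa\rceil$ calls halve the distance to $p$. Restarting gives the upper bound when $\sqrt\kappa\le d$. When $\sqrt\kappa>d$, it follows from Theorem 3.12, which gives
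$$\|x_n-p\|^2\le44\,\frac\kappa{d^2}\,e^{-n/(62d)}R^2 .$$

For the lower bound, put $m=\min\{d-1,\lfloor\sqrt{\kappa/13440}\rfloor\}$. Normalize $L=420m$, $\delta=L/\kappa$ and $R=2\sqrt m$. Then $m\asymp\min\{d,\sqrt\kappa\}$ and $\delta m\le1/32$. Proposition 3.11 gives (3.12) as before, now with
$$X^2\ge\varepsilon^{-2}\max\Big\{8,\frac\kappa{1680d^2}\Big\}\ge\varepsilon^{-2}(1+\kappa/d^2)^{1/5}.$$

(b) The upper bound follows from Lemma 2.4 if $N\le d$, and from Theorem 3.12 with $n=N-d-1$ otherwise.

For the lower bound, apply Proposition 3.11 with
$$m=\min\{N,d-1\},\qquad\delta=\frac1{32m},\qquad K=\lceil N/m\rceil\le1+\frac{2N}d .$$
Here $8^{-K}\delta^{-1/2}\le\sqrt m$, so strong convexity gives $f(\hat x)-f(p)\ge\frac1264^{-K}$. We may take $L=421m$ and $R=2\sqrt m$. After rescaling,
$$\mathcal E_N\ge\frac{LR^2}{3368m^2}\,64^{-1-2N/d},$$
which implies the stated bound. □

**Remark 3.14.** The lower bound also holds for the relative objective error. Take $\delta=1/(32m)$ in Proposition 3.11. The hard function has $f(p)=0$, and (3.4) and (3.14) give $f(0)\le Q(0)+\frac{29}{28}\cdot\frac87<2$. After $Km$ calls, therefore,
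$$\frac{f(\hat x)-f(p)}{f(0)-f(p)}\ge\frac14\,64^{-K}.$$
For $d\ge2$, $\kappa\ge13440$ and $\varepsilon$ below an absolute constant, a deterministic method thus needs $\Omega(\min\{d,\sqrt\kappa\}\ln(1/\varepsilon))$ calls to reach relative error $\varepsilon$. This removes the logarithmic loss in the bound of [13] for such methods.

## 4. Conclusions

For deterministic methods, $\kappa\ge1$ and $\varepsilon\le1/4$, we have determined the oracle complexity of (1.1) in every dimension, up to absolute constants. We have also determined the order of the best $R$-linear rate. Tseng's step is enough to attain both: it should be iterated when $\kappa\le d$ and used as a cut when $\kappa>d$. For $d\ge2$, the same construction gives matching bounds for contractions and for smooth convex minimization, in the ranges stated in Corollary 3.10 and Theorem 3.13.

The adversary depends on the method, so the lower bounds do not cover randomized methods. We do not know whether randomization helps when $d$ and $\kappa$ are comparable. Algorithms 3.1 and 3.3 use exact centroids, and we make no claim about their arithmetic cost.
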